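# Constructing Explicit Hard Functions from Randomized Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Klivans, Kothari and Oliveira turned deterministic learners for a class $\mathcal C$ into explicit functions that are hard for $\mathcal C$, and left open what can be done with randomized learners. We obtain explicit (deterministically computable) hard functions from randomized learners in three models. Our only assumption is that $\mathsf E\not\subseteq\mathsf{BPTIME}(2^{\epsilon n})$ for some $\epsilon>0$.

- If $\mathcal C$ has an efficient randomized mistake-bounded learner, then some language in $\mathsf E$ requires $\mathcal C$-circuits of size $2^{\Omega(n)}$. This statement, taken over all $\mathcal C$, is *equivalent* to the assumption.
- If Boolean circuits have an efficient agnostic learner, even one that uses membership queries and works only under the uniform distribution, then $\mathsf E$ requires circuits of size $2^{\Omega(n)}$. The assumption is again necessary.
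- If $\mathcal C$ has an efficient randomized Statistical Query learner, then $\mathsf P$ contains functions that are mildly hard on average for $\mathcal C$-circuits of any fixed polynomial size.

Earlier arguments for randomized learners rest on downward self-reducibility, which confines them to computations of small space or small depth. We show that a learner can be used to fast-forward an arbitrary sequential computation.

## 1 Introduction

Fortnow and Klivans [FK09] proved that learning algorithms imply circuit lower bounds. For deterministic learners, Klivans, Kothari and Oliveira [KKO13] gave an essentially optimal version: run the learner and contradict each of its predictions. The resulting function is hard, and computing it costs only polynomially more than running the learner. An efficient deterministic mistake-bounded learner for $\mathcal C$ therefore yields a language in $\mathsf E=\mathsf{DTIME}(2^{O(n)})$ of exponential $\mathcal C$-complexity.

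When the learner tosses coins, this procedure does not define a function. This is the main difficulty raised in [KKO13, Section 8]. It also affects Statistical Query (SQ) learners, whose queries have to be estimated by sampling. Later work placed the hard function in a *randomized* class, either with advice or a promise [Vol14] or in $\mathsf{BPE}$ [OS17]. See [GNO26, Section 7] for a recent survey.

We ask for the original conclusion, a hard function in deterministic time. Some assumption is unavoidable. The functions computed by short, fast randomized programs form a learnable class, so we must at least assume the following.

> **(U)** There are $L\in\mathsf E$ and $\epsilon>0$ such that $L\notin\mathsf{BPTIME}(2^{\epsilon n})$.

We know of two earlier routes from a uniform hypothesis to an explicit hard function. Neither gives exponential hardness from (U).

The first route [FK09, KKO13] follows Impagliazzo and Wigderson [IW01] and learns a downward self-reducible problem one length at a time. Such problems lie in $\mathsf{PSPACE}$. To reach $\mathsf E$ one must first apply a Karp–Lipton collapse, which composes the size bound $s$ with itself. Nothing is obtained once $s(s(n))\ge 2^n$. Trevisan and Vadhan [TV07] identified the same obstacle in uniform derandomization.

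The second route derandomizes the learner. The generators of Chen and Tell [CT21] and Chen, Rothblum and Tell [CRT22] avoid the composition, but require the hard problem to have uniform circuits of low depth.

Our results place no restriction on the space or depth of the hard problem.

### 1.1 Our Results: Hard Functions from Online Learning

Write $\mathcal C^s$ for the languages with $\mathcal C$-representations of size $s$. The *complexity* $B(n,s)$ of an online learner bounds both its number of mistakes and its time per round.

**Theorem 1.** *For every $L\in\mathsf{DTIME}(T)$ there is a language $L^\star$, decidable in time $\mathrm{poly}(T(n))$ at length $n^\star=n+O(\log T(n))$, with the following property. If a class $\mathcal C$ has a randomized mistake-bounded learner of complexity $B$, then for every size bound $s$, either*

- *(i) $L^\star\notin\mathcal C^s$; or*
- *(ii) $L\in\mathsf{BPTIME}\big(\mathrm{poly}(n^\star,B(n^\star,s(n^\star)))\big)$, where the degree of the polynomial is an absolute constant.*

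In the online model, this replaces $\mathsf{PSPACE}$ in [KKO13, Theorem 4] by an arbitrary deterministic time class. No closure property of $\mathcal C$ is needed. The theorem determines exactly when the deterministic result of [KKO13] extends to randomized learners.

**Corollary 2.** *Hypothesis (U) holds if and only if, for every class $\mathcal C$ with an efficient randomized mistake-bounded learner, there is $\beta>0$ with $\mathsf E\not\subseteq\mathcal C^{2^{\beta n}}$. Likewise, $\mathsf P\not\subseteq\mathsf{BPTIME}(n^k)$ for all $k$ if and only if $\mathsf P\not\subseteq\mathcal C^{n^k}$ for all such $\mathcal C$ and all $k$.*

The proof constructs a *teacher* that does not know the outcome of the computation. Given any hypothesis, the teacher quickly extracts either the correct outcome or a correctly labelled counterexample.

The target $L^\star$ contains a checkable proof for each prefix of the computation, and each proof is locally computable from the previous one. Incrementally updatable proofs are due to Naor, Paneth and Rothblum [NPR19], building on [BFLS91]. We give a self-contained variant with the properties we need. The teacher's binary search resembles those used in refereed games [FeK97] and selectors [Hir15]. Those settings provide two oracles, one of which is honest, while our teacher has a single untrusted oracle.

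### 1.2 Our Results: Hard Functions from Agnostic Learning

An online learner predicts labels it has not seen. A learner with membership queries instead asks for labels, including labels from parts of the computation that have not yet been carried out. We show that it can still be used, provided it is agnostic.

**Theorem 3.** *Suppose Boolean circuits are efficiently agnostically learnable under the uniform distribution with membership queries. Then (U) holds if and only if $\mathsf E\not\subseteq\mathsf{SIZE}(2^{\beta n})$ for some $\beta>0$.*

**Corollary 4.** *Assume (U). If $\mathcal C$ is closed under restrictions and efficiently agnostically learnable in the same model, then $\mathsf P\not\subseteq\mathcal C^{n^k}$ for every $k$.*

We first use the learner to skip all but $M^{1-\gamma}$ of the $M$ steps of a computation, for a small constant $\gamma>0$. This step uses two known ideas: viewing an agnostic learner as a noise-tolerant test [CIKK17, KL18], and replacing unseen labels by random bits [KK05]. The main point is that the faster computation has the same structure as the original. We can therefore repeat the speedup, applying the learner to circuits that contain copies of the learner itself.

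Under the almost-everywhere form of (U), Theorems 1 and 3 each give $\mathsf P=\mathsf{BPP}$ from a randomized learner for circuits (Section 6).

### 1.3 Our Results: Average-Case Hard Functions from SQ Learning

**Theorem 5.** *Assume (U). Suppose $\mathcal C$ has a randomized weak SQ learner of polynomial complexity $B$ under the uniform distribution. For every $k$ there is $f\in\mathsf P$ such that, for infinitely many $n$, every $c\in\mathcal C_n^{n^k}$ differs from $f$ on more than a $1/(8B(n,n^k))$ fraction of the inputs.*

The hard function of [KKO13, Theorem 25] is obtained for deterministic SQ learners when $\mathsf P=\mathsf P^{\#\mathsf P}$. That collapse implies (U).

Our proofs do not cover ordinary (noise-free) PAC learning, or exact learning with membership queries. We return to these models in Section 8.

## 2 Preliminaries and Notation

A representation class $\mathcal C$ is a set of representations of Boolean functions, each of which can be evaluated in time polynomial in its size and the input length. The concepts on $n$ variables of size at most $s$ form $\mathcal C_n^s$. A language is in $\mathcal C^s$ if its $n$-th slice is in $\mathcal C_n^{s(n)}$ for all large $n$. The class is *closed under restrictions* if fixing variables gives a concept on the remaining variables with polynomial overhead in size.

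We write $\mathrm{dist}$ for relative Hamming distance. Resource bounds are non-decreasing and computable in time polynomial in the input length and the logarithm of their value, and $T(n)\ge n$. Constants may depend on the fixed machines under discussion.

### 2.1 Learning Models

Every learner is given $n$ and $s$, and may be improper.

**Definition 1 (Mistake-Bounded Learning).** In each round the learner receives an example, predicts its label, and is then told the label. It has *complexity* $B=B(n,s)$ if each round takes time at most $B$ and, for every $c\in\mathcal C_n^s$ and every fixed finite sequence of examples, it makes at most $B$ mistakes with probability at least $2/3$. It is *efficient* if $B$ is a polynomial.

The guarantee is only required for sequences chosen independently of the learner's coins.

**Definition 2 (Agnostic Learning).** An efficient agnostic learner is given $\epsilon>0$ and membership queries to an arbitrary $y:\{0,1\}^n\to\{0,1\}$. In time $\mathrm{poly}(n,s,1/\epsilon)$ it outputs a circuit $h$ that, with probability at least $2/3$, satisfies
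$$\mathrm{dist}(h,y)\le\min_{c\in\mathcal C_n^s}\mathrm{dist}(c,y)+\epsilon.$$

**Definition 3 (Weak SQ Learning).** Here labels are $\pm1$. A query is a circuit for a function $\psi:\{0,1\}^n\times\{\pm1\}\to[-1,1]$. A legal answer is any number within $1/B$ of $\mathbb E_x[\psi(x,c(x))]$, for uniform $x$. The learner has *complexity* $B$ if it runs in time $B$ and, for every $c\in\mathcal C_n^s$ and every legal oracle, outputs with probability at least $2/3$ a circuit $h$ with $\langle h,c\rangle:=\mathbb E_x[h(x)c(x)]\ge1/B$.

### 2.2 Two Standard Tools

**Proposition 6 (Low-Degree Test [RS96, ALMSS98, FS95]).** *There is a constant $c_0$ such that, for every field with $|\mathbb F|\ge c_0D^3$, there is a test running in time $\mathrm{poly}(v,|\mathbb F|,1/\rho)$ with the following behavior on oracles $\mathbb F^v\to\mathbb F$. It always accepts polynomials of total degree at most $D$. It rejects, with probability at least $1/2$, any function at distance more than $\rho$ from all of them.*

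For $f:\{0,1\}^\ell\to\{0,1\}$ let
$$\mathrm{Amp}_k(f)(u_1,\dots,u_k,b)=\bigoplus_{j\le k}b_jf(u_j),\qquad b\in\{0,1\}^k.$$
The next statement is the composition of the Goldreich–Levin decoder with the uniform direct product decoder, as used in [CIKK16].

**Proposition 7 ([GL89, IJKW10]).** *There are a constant $c_1$ and a randomized algorithm with the following property. Let $0<\alpha,\delta<1/2$ and $k=\lceil(c_1/\delta)\log(1/\alpha)\rceil$. Given an oracle $P$ that agrees with $\mathrm{Amp}_k(f)$ on at least a $1/2+\alpha/2$ fraction of inputs, the algorithm runs in time $\mathrm{poly}(\ell,k,1/\alpha)$. With probability at least $\alpha^{c_1}$ it outputs an oracle circuit $h$ with $\mathrm{dist}(h^P,f)\le\delta$.*

## 3 Deterministic Computations Yield Checkable Chains

The following notion takes the place of downward self-reducibility. The length of a chain may be exponential in its cost.

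**Definition 4 (Chain).** A *chain* of length $M\ge1$ and cost $\sigma$ consists of functions $f_0,\dots,f_M:\{0,1\}^\ell\to\{0,1\}$, a radius $\delta\in[1/\sigma,1/2)$, and three oracle circuits of size at most $\sigma$. We require $f_0\equiv0$, $\ell+\log(M+1)\le\sigma$, and the following.

- $\mathsf{Next}$ is deterministic, and $\mathsf{Next}^{f_i}(i,u)=f_{i+1}(u)$.
- If $\mathrm{dist}(h,f_i)\le\delta$, then for every $u$ we have $\mathsf{Correct}^h(u)=f_i(u)$ with probability at least $2/3$. The probability is $1$ if $h=f_i$.
- $\mathsf{Test}^h(i)$ always accepts if $h=f_i$. It rejects with probability at least $1/2$ if $\mathrm{dist}(h,f_i)>\delta$.

The *table* of the chain is the function $(i,u)\mapsto f_i(u)$. An algorithm that is *given* a chain receives its parameters and the three circuits, but not its table. To *evaluate* the chain is to compute $f_M$ at a specified point.

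We freely reduce the errors of $\mathsf{Correct}$ and $\mathsf{Test}$ by repetition.

**Lemma 8 (Computations Yield Chains).** *Fix a deterministic one-tape machine, and suppose it halts within $T\ge n$ steps on $x\in\{0,1\}^n$. There is a chain of length $O(T^2)$ and cost $\mathrm{poly}(n,\log T)$, with $\ell=O(\log T)$, such that:*

1. *its circuits can be built from $(x,T)$ in time $\mathrm{poly}(n,\log T)$;*
2. *its table can be computed from $(x,T)$ in time $\mathrm{poly}(T)$;*
3. *each cell of the computation tableau can be computed in time $\mathrm{poly}(n,\log T)$ with oracle access to the last function of the chain.*

*The degrees of these polynomials do not depend on the machine, except possibly in item 2.*

*Proof.* Write the tableau as $T+1$ rows of width $W=2T+5$, with the head starting in the middle. The first two and last two cells of every row are blank. List the cells row by row as $g_0,\dots,g_{M-1}$. Encode symbols as field elements, with blank equal to $0$, and put $g_i=0$ for $i<0$. Then
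$$g_i=e_i+\phi(g_{i-W-1},g_{i-W},g_{i-W+1}).\tag{1}$$
Here $\phi$ is a constant-degree polynomial interpolating the transition rule, with $\phi(0,0,0)=0$. The sequence $e$ is the first row followed by zeros, so it has at most $n+1$ nonzero entries.

**The polynomials.** Let $\lambda=\lceil\log(M+W+1)\rceil$, and let $d\le\lambda$ be least with $\lambda^d\ge M+W+1$. Put $D=(2+\deg\phi)d\lambda$. Take $\mathbb F$ of characteristic two and size $\Theta(D^3)$, with a sufficiently large constant.

Fix $H\subseteq\mathbb F$ of size $\lambda$, and identify the integers below $\lambda^d$ with $H^d$ through their digits. Let $\Lambda_i:\mathbb F^d\to\mathbb F$ be the product of univariate Lagrange polynomials that equals $1$ at $i$ and $0$ elsewhere on $H^d$.

For $0\le t\le M$ and each offset $o\in\{W+1,W,W-1\}$, define
$$X_t^o(z)=\sum_{i<t}g_i\Lambda_{i+o}(z),\qquad V_t^o(z)=\sum_{i<t}e_i\Lambda_{i+o}(z),\qquad K_t^o(z,r)=\sum_{i<t}\Lambda_{i+o}(z)\Lambda_i(r).$$
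Omitting the superscript denotes the triple over the three offsets.

Both $V_t^o$ and $K_t^o$ can be evaluated in time $\mathrm{poly}(n,\lambda)$. The first is a short sum. For the second, use dynamic programming over the digits of $i$, keeping track of the carry in $i+o$ and of the comparison with $t$.

For $0\le j\le d$ and $z,r\in\mathbb F^d$, let
$$S_{t,j}^o(z,r)=\sum_{b\in H^{d-j}}K_t^o\big(z,(r_{\le j},b)\big)\,\phi\big(X_t(r_{\le j},b)\big).\tag{2}$$
These polynomials have degree at most $D$. Since $X_t^o(i)=g_{i-o}$ for $i\le t$, equation (1) gives
$$X_t^o(z)=V_t^o(z)+S_{t,0}^o(z,0).\tag{3}$$
Write $r[j\leftarrow a]$ for $r$ with its $j$-th coordinate replaced by $a$. Then
$$S_{t,j}^o(z,r)=\sum_{a\in H}S_{t,j+1}^o(z,r[j+1\leftarrow a])\qquad(j<d),\tag{4}$$
$$S_{t,d}^o(z,r)=K_t^o(z,r)\,\phi\big(V_t(r)+S_{t,0}(r,0)\big).\tag{5}$$

**Claim 1.** *For fixed $t$, the $S_{t,j}^o$ are the only functions satisfying (4) and (5).*

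*Proof of Claim.* Let $P_j^o$ be a solution. Put $Y^o(z)=V_t^o(z)+P_0^o(z,0)$, and put $g_i'=e_i+\phi(Y(i))$ for $0\le i<t$. Iterating (4) and then applying (5) gives
$$Y^o(z)=\sum_{i<t}g_i'\Lambda_{i+o}(z).$$
Thus $Y^o(i)=g'_{i-o}$ for $i<t$, where negative indices give $0$. So $g'$ satisfies (1), and $g_i'=g_i$ by induction. Hence $Y=X_t$. Now (5) determines $P_d^o$, and (4) determines the remaining functions. □

Define $f_t(o,j,a,z,r)$ to be the $a$-th bit of $S_{t,j}^o(z,r)$. Pad the set of triples $(o,j,a)$ to a power of two $J$, with value $0$ on the added triples. Then $f_0\equiv0$ and $\ell=O(d\log\lambda)=O(\log T)$. Item 2 follows from (2). Item 3 follows from (3), since $g_i=X_M^W(i+W)$. It remains to describe the three circuits.

**Next.** By (3), oracle access to $f_t$ gives access to $X_t$, and hence to $g_t=e_t+\phi(X_t(t))$. We also have
$$X_{t+1}^o=X_t^o+g_t\Lambda_{t+o},\qquad K_{t+1}^o(z,r)=K_t^o(z,r)+\Lambda_{t+o}(z)\Lambda_t(r).$$
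Now $\Lambda_i(r_{\le j},b)=0$ unless $b$ equals the last $d-j$ coordinates of $i$. So at most four summands of (2) change when $t$ increases by one. We compute their old and new values and add the differences to $S_{t,j}^o(z,r)$.

**Correct.** Put $\rho=1/(10(D+1))$ and $\delta=\rho/J$. An oracle $h$ encodes $3(d+1)$ functions $\mathbb F^{2d}\to\mathbb F$. If $\mathrm{dist}(h,f_t)\le\delta$, each is within distance $\rho$ of the corresponding $S_{t,j}^o$. Interpolating from $D+1$ other points on a random line through the desired point then errs with probability at most $1/10$. It never errs if $h=f_t$. On padded triples we output $0$.

**Test.** The test has three steps.

1. Apply Proposition 6 with proximity $\rho$ to each of the $3(d+1)$ functions.
2. Check (4) and (5) at a random point, obtaining each value by majority over many random lines.
3. Compare $h$ with the amplified $\mathsf{Correct}^h$ at $O(1/\delta)$ random points.

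All three steps accept $f_t$. Suppose $\mathrm{dist}(h,f_t)>\delta$. If some function is far from low degree, step 1 rejects with probability at least $1/2$. Otherwise, step 2 reads the values of the nearby polynomials with high probability. If these are not the $S_{t,j}^o$, then by Claim 1 some identity fails. It has degree at most $D^2$, so it fails at a random point with probability at least $9/10$. If they are the $S_{t,j}^o$, step 3 rejects with high probability. □

Every member of a chain can be reconstructed, and verified, from a weak predictor.

**Lemma 9 (Recovery).** *Consider a chain of cost $\sigma$ and radius $\delta$. Let $0<\alpha,\eta<1/2$, and let $k$ be as in Proposition 7. There is a randomized algorithm $\mathsf{Recover}$ that takes the chain, an index $i$, and a probabilistic circuit $P$. It runs in time $\mathrm{poly}(\sigma,|P|,1/\alpha,\log(1/\eta))$, and with probability at least $1-\eta$:*

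- *its output is either $\bot$ or a deterministic circuit computing $f_i$ exactly;*
- *its output is not $\bot$ if $\Pr[P(z)=\mathrm{Amp}_k(f_i)(z)]\ge1/2+\alpha$, over uniform $z$ and the coins of $P$.*

*If $P$ has oracle gates, the algorithm and its output use the same oracles.*

*Proof.* Make $R=\alpha^{-O(1)}\log(1/\eta)$ independent attempts. In each, fix the coins of $P$ at random and apply Proposition 7 to get a circuit $h$. Let $h'$ be the majority of $O(\ell)$ runs of $\mathsf{Correct}^h$ with hardwired random coins. Run $\mathsf{Test}^{h'}(i)$ a total of $\lceil\log(3R/\eta)\rceil$ times.

For the first $h'$ that passes all its tests, output the majority of $O(\ell+\log(1/\eta))$ runs of $\mathsf{Correct}^{h'}$ with fresh hardwired coins. If none passes, output $\bot$.

Except with probability $\eta/3$, every passing $h'$ is within distance $\delta$ of $f_i$. A union bound over the $2^\ell$ inputs then shows that the output equals $f_i$, except with probability $\eta/3$.

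If $P$ has advantage $\alpha$, then fixing its coins leaves advantage $\alpha/2$ with probability at least $\alpha$. Each attempt therefore gives $h'=f_i$ with probability $\alpha^{O(1)}$, and such an $h'$ always passes. All attempts fail with probability at most $\eta/3$. □

## 4 Mistake-Bounded Learning Yields Explicit Hard Functions

### 4.1 Finding Counterexamples Without Knowing the Target

**Lemma 10 (Teacher).** *Given a chain of cost $\sigma$, a point $u^\star$, and oracle access to an arbitrary function $h(i,u)$, Algorithm 1 runs in time $\mathrm{poly}(\sigma,\log(1/\eta))$. With probability at least $1-\eta$ it returns either the value $f_M(u^\star)$, or a point $(i,u)$ that it has queried together with the label $f_i(u)\ne h(i,u)$.*

**Algorithm 1** The teacher. Here $h_i=h(i,\cdot)$, and Correct is amplified.

```
1: Say that i passes if O(log(σ/η)) runs of Test(i) on h_i all accept.
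   Index 0 passes by convention. No index is tested twice.
2: If M passes, return the value of Correct on h_M at u*.
3: By binary search, find i such that i passed and i+1 failed.
4: Let Z be the set of points queried by a rejecting run on h_{i+1}.
5: For each u in Z, compute Next(i,u), answering its queries by
   Correct on h_i (or by 0 if i = 0).
6: Return a point (i+1,u) where this value differs from h, with the value.
```

*Proof.* At most $\sigma+2$ indices are tested. With probability at least $1-\eta$, every passing index $i>0$ satisfies $\mathrm{dist}(h_i,f_i)\le\delta$, and all corrected values are right. In that case line 2, if it returns, is correct, and line 5 computes $f_{i+1}$ on $Z$.

If $h_{i+1}$ agreed with $f_{i+1}$ on $Z$, the same coins would make $\mathsf{Test}$ reject $f_{i+1}$. This is impossible, so line 6 finds a counterexample. □

### 4.2 Lower Bounds from Randomized Mistake Bounds

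We cannot fix the learner's coins and hand its hypothesis to the teacher, because the examples would then depend on those coins. We give the teacher a vote over independent runs instead.

*Proof of Theorem 1.* Convert the machine for $L$ to one tape, at polynomial cost. Let $f_i^x$ be the chain of Lemma 8 on input $x$, and define
$$L^\star(x,i,u)=f_i^x(u),$$
with value $0$ if $i$ is out of range. Pad the input to length $n^\star=n+a\lceil\log T(n)\rceil$ for a constant $a$. At lengths between consecutive values of $n^\star$, ignore the trailing bits. By Lemma 8, $L^\star$ is decidable in time $\mathrm{poly}(T(n))$.

Suppose the slice of $L^\star$ at length $n^\star$ has $\mathcal C$-size at most $s(n^\star)$, and put $B=B(n^\star,s(n^\star))$. By item 3 of Lemma 8, it suffices to evaluate the chain for $x$ with bounded error.

Maintain a list $\Gamma$ of labelled examples, initially empty. In each round run the teacher on the following oracle $h$. To obtain $h(i,u)$, run the learner from scratch on $\Gamma$ and ask it to predict the label of $(x,i,u)$. Do this $O(\log(1/\eta))$ times independently, take the majority, and store the result for the rest of the round. Values at different points are independent, so this is the same as sampling all of $h$ before the round begins. Lemma 10 therefore applies.

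If the teacher returns a value, output it. Otherwise append its counterexample to $\Gamma$. Stop after $15B+1$ rounds.

For a correctly labelled list $\Gamma$, let $p(\Gamma,v)$ be the probability that the learner errs on $v$ after seeing $\Gamma$. When $p(\Gamma,v)<2/5$, the vote errs with probability at most $\eta$. Choose $\eta=1/\mathrm{poly}(\sigma,B)$ small enough that, with probability at least $9/10$, no such vote errs and no run of the teacher fails.

On this event the counterexamples $v_1,\dots,v_R$ are correctly labelled, and $p(\Gamma_{<j},v_j)\ge2/5$ for each $j$. On every fixed sequence of length $R$, the learner's expected number of mistakes is at most $B+R/3$. Applying this to the sequence we found,
$$\frac{2R}5\le\sum_{j\le R}p(\Gamma_{<j},v_j)\le B+\frac R3.$$
Thus $R\le15B$, and some round returns the correct value. The total time is $\mathrm{poly}(n^\star,B)$. □

The learner is used only as a black box. If it has access to an oracle, Theorem 1 holds with the same oracle in (ii).

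### 4.3 The Uniform Hypothesis Is Necessary

*Proof of Corollary 2.* Suppose $L$ witnesses (U) and $\mathcal C$ is efficiently learnable. Then $n^\star=O(n)$ and $L^\star\in\mathsf E$. For $s=2^{\beta n}$, alternative (ii) of Theorem 1 puts $L$ in $\mathsf{BPTIME}(2^{O(\beta n)})$, which is false for small $\beta$. Similarly, $\mathsf P\subseteq\mathcal C^{n^k}$ implies $\mathsf P\subseteq\mathsf{BPTIME}(n^{k'})$, where $k'$ depends only on $k$ and the learner.

For the converses, define a class $\mathcal R$ whose representations on $n$ variables are the triples $(A,t,r)$ such that:

- $t\ge n$ is a power of two;
- $A$ is a randomized program of at most $\log t$ bits that, clocked at $t$ steps, computes some function on $\{0,1\}^n$ with bounded error;
- $r$ is a list of $\Theta(n)$ coin sequences of length $t$ whose majority vote computes that function everywhere.

Such a representation has size $\Theta(nt)$ and can be evaluated efficiently.

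Given $s$, a learner enumerates the $O(s)$ pairs $(A,t)$ with $t\le s$, valid or not, and samples $O(n+\log s)$ coin sequences for each. With probability at least $9/10$, the resulting list of majority functions contains all of $\mathcal R_n^s$. The halving algorithm [Lit88] on this list makes $O(\log s)$ mistakes. So $\mathcal R$ is efficiently learnable.

If (U) fails, then $\mathsf E\subseteq\mathcal R^{2^{\beta n}}$ for every $\beta>0$. If $\mathsf P\subseteq\mathsf{BPTIME}(n^k)$, then $\mathsf P\subseteq\mathcal R^{n^{k+2}}$. □

## 5 Agnostic Learning Yields Explicit Hard Functions

Until the proof of Corollary 4, assume that Boolean circuits are efficiently agnostically learnable. Call a chain of cost $\sigma$ *easy* if its table has a circuit of size at most $\sigma$. Our algorithms are not given this circuit. We may take $\sigma$ to be larger than any fixed constant.

**Theorem 11 (Fast-Forwarding).** *For every $\epsilon>0$ there is $c$ such that easy chains of length $M$ and cost $\sigma$ can be evaluated with bounded error in time $M^\epsilon\sigma^c$.*

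### 5.1 Preliminaries

The first lemma is the argument of [KKO13, Theorem 13], applied to a chain.

**Lemma 12.** *Easy chains can be evaluated with bounded error in time $M\cdot\mathrm{poly}(\sigma)$.*

*Proof.* Maintain a circuit $h_i$ with $\mathrm{dist}(h_i,f_i)\le\delta$, starting from $h_0\equiv0$. Membership queries to $f_{i+1}$ can be answered using $\mathsf{Next}$ and $\mathsf{Correct}^{h_i}$. Since $f_{i+1}$ has a circuit of size $\sigma$, we can learn it to error $\delta/3$.

Repeat the learner $O(\sigma)$ times, estimate each error to within $\delta/3$, and let $h_{i+1}$ be the best hypothesis. With amplification, a stage fails with probability at most $1/(10M)$. The size of $h_{i+1}$ is bounded by the learner's running time, so it does not grow with $i$. Finally, apply $\mathsf{Correct}$ to $h_M$. □

**Lemma 13 (A Tolerant Test).** *There are $0<\gamma<1/4$ and a randomized polynomial-time algorithm $Q$ such that, for every large power of two $m$:*

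- *(a) $Q$ accepts a uniform $y\in\{0,1\}^m$ with probability at least $0.9$;*
- *(b) if $y$ is within distance $1/2-m^{-\gamma}$ of the truth table of a circuit of size $m^\gamma$, then $Q$ accepts $y$ with probability at most $1/3$.*

*Proof.* View $y$ as a function of $\log m$ variables. Run the learner with size parameter $m^\gamma$ and accuracy $m^{-\gamma}/2$. Accept if its hypothesis $h$ satisfies $\mathrm{dist}(h,y)>1/2-m^{-\gamma}/2$. Part (b) is immediate.

For small $\gamma$ the learner makes at most $\sqrt m$ queries. If $y$ is uniform, the unqueried bits remain uniform given the learner's view. Hoeffding's inequality gives (a). □

### 5.2 Shortening a Chain

**Lemma 14 (Shortening).** *There are a constant $c_2$ and a randomized $\mathrm{poly}(\sigma)$-time algorithm with the following property. Given an easy chain of length $M$ and cost $\sigma$, with probability at least $1-2^{-\sigma}$ it outputs an easy chain of length at most $M^{1-\gamma/2}\sigma^{c_2}$ and cost $\sigma^{c_2}$. The function $f_M$ is a known restriction of the last function of the new chain.*

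*Proof.* Let $m$ be a power of two that is a sufficiently large polynomial in $\sigma$. Put
$$\alpha=\frac1{2m},\qquad b=\lceil3m^{1-\gamma}\rceil\le m^{1-\gamma/2},$$
and let $k=O(\sigma\log m)$ be as in Proposition 7. Let $d\ge1$ be least with $m^d\ge M$. Extend the chain to length $m^d\le mM$ by repeating $f_M$.

A *block of height $e$* is an interval $[a,a+m^e]\subseteq[0,m^d]$ with $m^e\mid a$. For $e\ge1$, its *grid points* are $a+im^{e-1}$ for $0\le i\le m$. They divide it into $m$ sub-blocks.

**Step 1: jumping to grid points.** Fix a block $I$ of positive height. Let $g_i$ be the chain function at its $i$-th grid point, and let $G_i=\mathrm{Amp}_k(g_i)$. Because the chain is easy, for every $z$ the string $(G_1(z),\dots,G_m(z))$ is the truth table of a circuit of size $\mathrm{poly}(\sigma,\log m)$. Our choice of $m$ makes this at most $m^\gamma$.

For $U\subseteq[m]$, sample a string $y^U$ as follows. Choose $z$ uniformly, set $y_i=G_i(z)$ for $i\in U$, and choose the other bits uniformly. Let $p(U)$ be the probability that $Q$ accepts $y^U$.

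If $|U|=b$, then $y^U$ differs from $(G_i(z))_i$ in $\mathrm{Bin}(m-b,1/2)$ positions. This is at most $m/2-m^{1-\gamma}$ with probability at least $0.99$. Lemma 13 gives
$$p(\emptyset)\ge0.9,\qquad p(U)<0.4\ \text{ whenever }|U|=b.\tag{6}$$

For $i\notin U$, let $P_{U,i}$ be Yao's predictor [Yao82]. On input $z$ it forms $y^U$ using this $z$, and outputs $y_i$ if $Q$ rejects and $1-y_i$ otherwise. It needs oracle access only to the functions $g_j$ with $j\in U$. Conditioning on whether $y_i=G_i(z)$ gives
$$\Pr[P_{U,i}(z)=G_i(z)]=\tfrac12+p(U)-p(U\cup\{i\}).\tag{7}$$

Let $\mathsf{Jump}(I,U,i)$ run $\mathsf{Recover}$ on $P_{U,i}$, with the $i$-th grid point as its index. There are at most $m^d2^mm$ triples $(I,U,i)$. Take $\eta=2^{-\sigma}/(m^d2^mm)$, so that $\log(1/\eta)=\mathrm{poly}(\sigma)$.

Sample one string of coins and use it in every call to $\mathsf{Jump}$. This is the only random choice in the construction. With probability at least $1-2^{-\sigma}$, both guarantees of Lemma 9 hold for all triples. Assume from now on that they do.

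The *scan* of $I$ starts with $U=\emptyset$ and processes $i=1,\dots,m$ in order. If $\mathsf{Jump}(I,U,i)=\bot$, it declares $i$ *hard* and adds $i$ to $U$. Otherwise it obtains a circuit for $g_i$ whose oracles are the functions at earlier hard points.

**Claim 2.** *Every block has fewer than $b$ hard points.*

*Proof of Claim.* By (7) and Lemma 9, adding a hard point lowers $p(U)$ by less than $\alpha$. After $b$ additions we would have $p(U)>0.9-b\alpha\ge0.4$, contradicting (6). □

**Step 2: recursing on the hard points.** To each word $w\in[b]^{\le d}$ we assign either a block $I_w$ of height $d-|w|$ or a dummy. The empty word receives $[0,m^d]$. If $I_w$ has a $j$-th hard point, then $I_{wj}$ is the sub-block ending at that point. Otherwise $I_{wj}$ is a dummy, as are all children of a dummy.

Let $A_w$ and $Z_w$ be the chain functions at the left and right ends of $I_w$. For a dummy, both are $f_0$. Given $I_w$, each of the following can be done deterministically in time $\mathrm{poly}(\sigma)$.

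- **(a)** *Find $I_{wj}$, using oracles $Z_{w1},\dots,Z_{w(j-1)}$.* These are the only oracles the scan needs until it finds its $j$-th hard point or finishes.
- **(b)** *Evaluate $A_{wj}$, using those oracles and $A_w$.* The grid point preceding the $j$-th hard point is the left end of $I_w$, or the previous hard point, or a point where $\mathsf{Jump}$ succeeded.
- **(c)** *Evaluate $Z_w$, using $Z_{w1},\dots,Z_{wb}$ if $|w|<d$, and using $A_w$ if $|w|=d$.* In the first case, complete the scan: the last grid point is either hard or reached by a jump. In the second case, apply $\mathsf{Next}$.

The dummy cases are trivial.

**Step 3: the recursion is itself a chain.** Define lists of functions by
$$\mathrm{In}(\varepsilon)=(A_\varepsilon),\qquad\mathrm{In}(wj)=\big(\mathrm{In}(w),Z_{w1},\dots,Z_{w(j-1)},A_{wj}\big),\qquad\mathrm{Out}(w)=\big(\mathrm{In}(w),Z_w\big),$$
where $\varepsilon$ is the empty word. Traverse the complete $b$-ary tree of depth $d$ in depth-first order. Record $\mathrm{In}(w)$ on entering $w$ and $\mathrm{Out}(w)$ on leaving it.

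Pad each list with copies of $f_0$ to $J=O(db)$ entries, where $J$ is a power of two. Regard the list as a single Boolean function on $[J]\times\{0,1\}^\ell$. These functions, in the order recorded, form the new chain.

The first is identically zero, and the last contains $Z_\varepsilon=f_M$ as its second entry. Their number is at most
$$4b^d\le4(mM)^{1-\gamma/2}.$$
An index can be converted to its event in the traversal in polynomial time. By (a), every list has the following property:

> $(\ast)$ The position of each entry in the old chain can be computed in time $\mathrm{poly}(\sigma)$ with oracle access to the entries preceding it.

We now verify Definition 4 with radius $\delta'=\delta/J$, and then verify easiness.

*Next.* Each transition has one of four forms:
$$\mathrm{In}(w)\to\mathrm{In}(w1),\quad\mathrm{Out}(wj)\to\mathrm{In}(w(j+1)),\quad\mathrm{Out}(wb)\to\mathrm{Out}(w),\quad\mathrm{In}(w)\to\mathrm{Out}(w)\ \ (|w|=d).$$
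Each copies some entries and creates one new entry. By $(\ast)$, (b) and (c), the new entry can be evaluated from the old list.

*Correct.* If an oracle is within distance $\delta'$ of the list, each of its entries is within distance $\delta$ of the correct function. Apply the old $\mathsf{Correct}$ to the relevant entry.

*Test.* Process the entries in order. Use $(\ast)$ to compute which old function belongs in the current entry, reading earlier entries through the amplified old $\mathsf{Correct}$. Then run the amplified old $\mathsf{Test}$ on the current entry. Finally, compare the oracle with its corrected values at $O(1/\delta')$ random points.

The true list always passes. Suppose the oracle is at distance more than $\delta'$ from it. If some entry is at distance more than $\delta$ from its correct function, consider the first such entry. With high probability its position is computed correctly, and the old test rejects it. If there is no such entry, the corrected values are right with high probability, and the final comparison rejects.

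*Easiness.* A circuit containing the old table circuit can compute the positions of the entries one after another by $(\ast)$. It can then evaluate any entry. Its size is $\mathrm{poly}(\sigma)$, including the copies of $Q$ and the coins of $\mathsf{Jump}$.

All three new circuits have size $\mathrm{poly}(\sigma)$ and are built without knowledge of the table circuit. □

### 5.3 Lower Bounds from Agnostic Learning

*Proof of Theorem 11.* Choose a constant $j$ with $(1-\gamma/2)^j\le\epsilon$, and apply Lemma 14 $j$ times. With high probability the result is an easy chain of length $M^\epsilon\sigma^{O(1)}$ and cost $\sigma^{O(1)}$, whose last function contains $f_M$. Evaluate it using Lemma 12. □

*Proof of Theorem 3.* A circuit lower bound of $2^{\beta n}$ implies (U), because randomized time $t$ can be simulated by circuits of size $\mathrm{poly}(n,t)$.

Conversely, let $L\in\mathsf E\setminus\mathsf{BPTIME}(2^{\epsilon_0n})$, and let $L^\star\in\mathsf E$ be the language from the proof of Theorem 1. Choose $a$ such that $n^\star\le an$ and the chains have length at most $2^{an}$. Let $c$ be given by Theorem 11 for $\epsilon=\epsilon_0/(3a)$, and put $\beta=\epsilon_0/(3ac)$.

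If $L^\star$ has circuits of size $2^{\beta n^\star}$ at length $n^\star$, then the chain of every $x\in\{0,1\}^n$ is easy with cost $2^{\beta an}$. Theorem 11 and Lemma 8 then decide $L$ at length $n$ in time $2^{2\epsilon_0n/3}\mathrm{poly}(n)$. This cannot hold for all large $n$. □

*Proof of Corollary 4.* Suppose $\mathsf P\subseteq\mathcal C^{n^k}$. Restricting the circuit evaluation problem shows that every circuit of size $s$ has a $\mathcal C$-representation of size $\mathrm{poly}(n,s)$. The learner for $\mathcal C$ is therefore an agnostic learner for circuits.

By Theorem 3, $\mathsf E\not\subseteq\mathsf{SIZE}(2^{\beta n})$ for some $\beta>0$. But $\mathsf P\subseteq\mathcal C^{n^k}\subseteq\mathsf{SIZE}(n^{O(k)})$ implies, by padding, that $\mathsf E\subseteq\mathsf{SIZE}(2^{\beta n})$ for every $\beta>0$. □

## 6 Derandomization Consequences from Randomized Learners

Say that (U) holds *almost everywhere* if there are $L\in\mathsf E$ and $\epsilon>0$ such that every randomized algorithm running in time $2^{\epsilon n}$ decides $L$ with bounded error at only finitely many lengths. The following is the randomized counterpart of [KKO13, Corollary 3].

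**Corollary 15.** *Suppose (U) holds almost everywhere. If Boolean circuits have an efficient randomized mistake-bounded learner or an efficient agnostic learner, then $\mathsf P=\mathsf{BPP}$.*

*Proof.* The algorithms in the proofs of Theorems 1 and 3 are correct at length $n$ whenever $L^\star$ has a small circuit at the single length $n^\star$. Hence $L^\star$ requires size $2^{\Omega(n)}$ at every large length $n^\star$. By the padding in its definition, the same holds at all large lengths. Impagliazzo and Wigderson [IW97] proved that $\mathsf P=\mathsf{BPP}$ if a language in $\mathsf E$ has this property. □

## 7 SQ Learning Yields Explicit Average-Case Hard Functions

As in [KKO13, Lemma 22], we run the learner as though the target were uncorrelated with every query. This gives a short list of functions, one of which correlates with the target. Our list depends on coin tosses, so we cannot diagonalize against it. We pass it to Lemma 9 instead.

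*Proof of Theorem 5.* Let $L\in\mathsf E\setminus\mathsf{BPTIME}(2^{\epsilon\nu})$, where $\nu$ denotes the input length of $L$. Put $\tau=1/B(n,n^k)$ and $\nu(n)=\lceil K\log n\rceil$, for a constant $K$ chosen below.

Apply Lemma 8 to a machine that, on input $1^\nu$, writes the truth table of $L$ at length $\nu$. The chain has cost $\mathrm{poly}(\nu)$. Let $F_\nu$ be its last function, and let $k'$ be the parameter of Proposition 7 for $\alpha=\tau/4$. Then $\mathrm{Amp}_{k'}(F_{\nu(n)})$ has $\mathrm{polylog}(n)$ inputs. Define $f_n$ by applying it to the first of the $n$ variables, with output in $\{\pm1\}$. This takes time $2^{O(\nu(n))}=\mathrm{poly}(n)$, so $f\in\mathsf P$.

Suppose $\mathrm{dist}(f_n,c)\le\tau/8$ for some $c\in\mathcal C_n^{n^k}$. Simulate the learner. Write each query as $\psi(x,y)=\psi_0(x)+y\psi_1(x)$, and answer it with a sampled estimate of $\mathbb E[\psi_0]$. Use enough samples that, with probability $0.99$, all estimates are within $\tau/4$. Let $\mathbb G$ consist of the functions $\psi_1$ and the final hypothesis, if there is one.

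An accurate answer is legal for $c$ unless $|\langle\psi_1,c\rangle|>3\tau/4$. Compare our simulation with the legal oracle that gives the same answers whenever they are legal. With probability at least $2/3-0.01$, either some query has such a large correlation or the hypothesis has correlation at least $\tau$. In both cases some $g\in\mathbb G$ satisfies
$$|\langle g,f_n\rangle|\ge\frac{3\tau}4-2\cdot\frac\tau8=\frac\tau2.$$

Choose the unused variables at random, and round $g$ or $-g$ randomly to $\pm1$. This gives a predictor for $\mathrm{Amp}_{k'}(F_{\nu(n)})$ with advantage $\tau/4$. Run $\mathsf{Recover}$ on all $2|\mathbb G|$ predictors with $\eta=2^{-n}$, and repeat the whole procedure a constant number of times. With probability at least $0.9$ we obtain a circuit for $F_{\nu(n)}$. The time is $n^a\mathrm{poly}(\nu(n))$, where $a$ does not depend on $K$. Even if no such $c$ exists, an incorrect circuit is returned only with probability $2^{-\Omega(n)}$.

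To decide $L$ at length $\nu$, run this procedure for every $n$ with $\nu(n)=\nu$. Read the answer from the first circuit returned, using item 3 of Lemma 8. The total time is $2^{(a+1)\nu/K}\mathrm{poly}(\nu)$, which is below $2^{\epsilon\nu}$ for large $K$. If $f_n$ were close to a concept for all large $n$, this algorithm would be correct for all large $\nu$. That contradicts the choice of $L$. □

The algorithm is correct at length $\nu(n)$ as soon as a single $f_n$ is close to a concept. So if (U) holds almost everywhere, Theorem 5 holds for all large $n$.

## 8 Directions for Further Work

The main remaining case is noise-free PAC learning. The teacher of Section 4 cannot answer membership queries about steps it has not reached. Section 5 uses noise tolerance in (6), where most of the labels are random. With a noise-free learner, that argument guarantees only one successful jump among $m$ grid points, which is too few to iterate. Exact learning with membership queries presents the same difficulty.

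It would also be interesting to remove the factor $M^\epsilon$ from Theorem 11. This would give agnostic learners the smooth tradeoff of Theorem 1.
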